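# Variance component score tests with estimated precision weights for gene sets of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene set tests for RNA-seq data weight each observation through a mean-variance curve fitted to the same data. Agniel and Hejblum obtained a chi-square mixture limit for the resulting variance component score statistic when the number of genes is fixed. We determine how large the gene set may be, without restricting the correlation between genes. If the fitted weight curve has Sobolev smoothness $s>1/2$, the centered statistic keeps its limit whenever the effective dimension is of smaller order than $n^{s-1/2}$, $n^2/\log n$ or $n^2$, according as $s$ is below, at or above $5/2$. Each range is sharp: beyond it the type I error can tend to one, even for independent Gaussian genes. We then cross-fit the gene-wise regressions, while still fitting the curve once to all the data. The new test is asymptotically exact for every number of genes and every $s>1/2$. It needs no rate of convergence for the curve and has the local power of the test with known weights. The condition $s>1/2$ cannot be weakened to $s=1/2$, even for one gene.

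## 1 Introduction

The variance of a normalized RNA-seq measurement depends on its mean. A common remedy is to fit a regression to each gene, smooth the squared residuals against the fitted means across genes, and read precision weights off the curve (Law et al., 2014). Each weight thus depends on the data twice, through a curve shared by all genes and through the fitted mean of its own gene. For a single response, estimating weights nonparametrically costs nothing to first order under suitable conditions (Carroll, 1982; Robinson, 1987).

Agniel and Hejblum (2017) used such weights in a variance component score test for longitudinal change in a set of $p$ genes measured on $n$ subjects. Their main result is that the statistic converges to a mixture of $\chi^2_1$ variables, although the weights are estimated and the working model may be wrong. The argument holds $p$ fixed. For large sets they suggest a homogeneous working model or permutation, which respectively give up heterogeneous alternatives and require exchangeability. Gauthier et al. (2020) developed the method further. Recently, Andreella and Finos (2026) treated clustered multivariate score tests with estimated weights. They too fix the number of responses, and they assume that the effect of estimating the weights is negligible.

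Without estimated weights, much more is known. Deleting the diagonal terms of a sum of squares is a standard device (Bai and Saranadasa, 1996; Chen and Qin, 2010), and chi-square mixture approximations then hold in any dimension (Xu et al., 2014; Wang and Xu, 2022; Lou et al., 2023; Huang et al., 2023). The closest results with estimated weights concern mean tests that divide each coordinate by its sample variance. There a bias appears when $p$ is of order $n^2$, and it can be subtracted or removed by leaving observations out (Park and Ayyala, 2013; Feng et al., 2015; Feng and Sun, 2015). These papers derive normal limits under eigenvalue conditions and involve no nonparametric component.

This article treats a nonparametric curve and an arbitrary dimension together, with three gains. First, we extend the limit theorem of Agniel and Hejblum to growing gene sets, with no sample splitting. Second, we show that the range obtained is exact, and that it is governed by the smoothness $s$ of the curve. Third, we give a modified statistic that needs no restriction on dimension. The table summarizes the results in terms of an effective dimension $r$, which is of order $p$ for weakly correlated genes and is smaller under strong correlation.

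| Test | Range of asymptotic exactness |
|---|---|
| Original statistic, original calibration | $r=o(n^{\min(s-1/2,\,1)})$ |
| Original statistic, diagonal removed from the calibration | $r=o(n^{\min(s-1/2,\,2)})$, or $o(n^2/\log n)$ if $s=5/2$ |
| Cross-fitted statistic | every $r$ |

Section 2 defines the three tests and Section 3 states their properties. Section 4 covers estimated variance components and the local linear smoother. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Variance component score test for large gene sets

### 2.1 Problem setup

Subject $i=1,\dots,n$ is seen at $n_i$ visits, and $y_{ij}\in\mathbb R^{n_i}$ holds the normalized expression of gene $j=1,\dots,P$. The set under test consists of the first $p$ genes. Subjects are independent, but need not be identically distributed. The design is treated as fixed, and has three parts:

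- $\Phi_i$, with $K$ columns, contains basis functions of time;
- $X_i$ contains adjustment covariates, which may vary over time;
- $Z_i$, with $d$ columns and rows $z_{it}^\top$, is used to compute fitted means. Typically $Z_i=(X_i,\Phi_i)$.

Let $\Pi_i$ be a known orthogonal projection with $\Pi_iX_i=X_i$. The null hypothesis is
$$H_0:\quad \Pi_iE y_{ij}=X_i\alpha_j\quad\text{for some }\alpha_j,\ \text{all } i\text{ and all } j\le p .$$
The choice $\Pi_i=I$ gives the linear null model. One may instead let $\Pi_i$ subtract the subject's average and omit $X_i$. Then $H_0$ says only that each subject's mean is constant over visits, and that mean may depend on baseline covariates in any way.

Let $\hat\alpha_j$ and $\hat\theta_j$ be the least squares coefficients of gene $j$ on the $X_i$ and on the $Z_i$. Whether or not either regression is correct, put
$$\alpha_j=E\hat\alpha_j,\qquad \theta_j=E\hat\theta_j,\qquad e_{ij}=y_{ij}-Ey_{ij},\qquad \varepsilon_{ij}=\Pi_ie_{ij},$$
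$$\mu_{ij}=\Pi_iEy_{ij}-X_i\alpha_j,\qquad u_{ij}=\varepsilon_{ij}+\mu_{ij},\qquad \Lambda=\sum_i\sum_{j\le p}|\mu_{ij}|^2 .$$
Thus $H_0$ is the statement $\Lambda=0$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. Limits are taken as $n\to\infty$, and $p$, $P$ and all distributions may change with $n$. Constants $C,c>0$ do not depend on $n$, $p$ or $P$.

### 2.2 The test statistic

A weight curve $f$ is the reciprocal of a working variance function. Define $W_i(f,\theta)=\operatorname{diag}\{f(z_{it}^\top\theta)\}_{t\le n_i}$ and
$$T_i(f,\theta)=\Pi_iW_i(f,\theta)\Phi_i-X_i\Big(\sum_lX_l^\top X_l\Big)^{-1}\sum_lX_l^\top W_l(f,\theta)\Phi_l. \tag{1}$$
This matrix is linear in $f$ and satisfies
$$\Pi_iT_i=T_i,\qquad \sum_iX_i^\top T_i(f,\theta)=0. \tag{2}$$

Given a fitted curve $\hat f$, let $\hat q_i\in\mathbb R^{pK}$ stack the scores $T_i(\hat f,\hat\theta_j)^\top(y_{ij}-X_i\hat\alpha_j)$ over $j\le p$. By the normal equations,
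$$\hat Q=\Big|n^{-1/2}\sum_i\hat q_i\Big|^2=\frac1n\sum_{j\le p}\Big|\sum_i\Phi_i^\top W_i(\hat f,\hat\theta_j)(\Pi_iy_{ij}-X_i\hat\alpha_j)\Big|^2 .$$
For $\Pi_i=I$ this is the statistic of Agniel and Hejblum, with diagonal precision weights and the identity as working covariance of the time effects. Section 4.1 allows other working covariances.

For an $n\times n$ matrix $M$ and an independent $g\sim N(0,I_n)$, define
$$\pi(M)=P_g\big(g^\top Mg\ge \mathbf 1^\top M\mathbf 1\big).$$
This is a tail probability of a chi-square mixture, whose coefficients are the eigenvalues of $(M+M^\top)/2$. Let $\hat H_{ik}=\hat q_i^\top\hat q_k/n$. Then $\mathbf 1^\top\hat H\mathbf 1=\hat Q$, and $\hat H$ has the same nonzero eigenvalues as the estimated score covariance $n^{-1}\sum_i\hat q_i\hat q_i^\top$. Hence $\pi(\hat H)$ is the original p-value.

#### 2.2.1 Removing the diagonal

Let $\hat G$ be $\hat H$ with its diagonal set to zero, and put $\hat U=\mathbf 1^\top\hat G\mathbf 1=\hat Q-\operatorname{tr}\hat H$. The p-value $\pi(\hat G)$ uses the same statistic and the same center as $\pi(\hat H)$. Only the mixing coefficients change.

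#### 2.2.2 Using cross-fitting

Assign the subjects independently and uniformly to five folds $I_1,\dots,I_5$, independently of the data. Let $\hat\alpha_j^a$ and $\hat\theta_j^a$ be the least squares fits in fold $a$. For each ordered pair $(a,b)$, fix three distinct folds $a',b',c'$ outside $\{a,b\}$. Set $\check G_{ii}=0$, and for $i\in I_a$, $k\in I_b$, $i\ne k$, set
$$\check G_{ik}=\frac1n\sum_{j\le p}(y_{ij}-X_i\hat\alpha_j^{a'})^\top T_i(\hat f,\hat\theta_j^{c'})\,T_k(\hat f,\hat\theta_j^{c'})^\top(y_{kj}-X_k\hat\alpha_j^{b'}). \tag{3}$$

Let $\mathcal E$ be the event that $\sum_{i\in I_a}X_i^\top X_i\succeq\frac1{10}\sum_iX_i^\top X_i$ for every $a$, and likewise for the $Z_i$. Outside $\mathcal E$, set $\check G=0$. The matrix $\check G$ may be averaged over any number of assignments. The statistic is $\check U=\mathbf 1^\top\check G\mathbf 1$ and the p-value is $\pi(\check G)$.

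Cross-fitting over pairs of folds appears in Escanciano and Terschuur (2022). Separate samples for the two factors of a product are used by Newey and Robins (2018) and Kline et al. (2020). In (3), however, the nonparametric component $\hat f$ is not cross-fitted at all.

## 3 Properties of the test statistics

We first describe the statistic with known parameters, and then compare the estimated statistics with it.

### 3.1 Assumptions and the oracle statistic

For $s>1/2$, let $\nu_s$ be the finite measure on $\mathbb R$ consisting of a unit mass at $0$ and the density $(1+\xi^2)^{-s}$. Write $\chi_\xi(x)=\exp(\mathrm i\xi x)$. Let $\mathcal H_s$ be the space of functions
$$f=\int\tilde f(\xi)\chi_\xi\,\nu_s(d\xi),\qquad \|f\|_s=\|\tilde f\|_{L^2(\nu_s)}<\infty .$$
These are the sums of a constant and an element of the Sobolev space $H^s(\mathbb R)$.

**(A1)** The dimensions and entries of $X_i,Z_i,\Phi_i$ are bounded. The eigenvalues of $n^{-1}\sum_iX_i^\top X_i$ and $n^{-1}\sum_iZ_i^\top Z_i$ are bounded away from zero.

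**(A2)** $Ey_{ijt}^4\le C$ for all $i,j,t$.

**(A3)** For some $s\ge s_0>1/2$, some nonrandom curves $f_n$ and some $\delta_n\to0$,
$$\|f_n\|_s\le C,\qquad \|\hat f\|_s=O_P(1),\qquad \|\hat f-f_n\|_{s_0}=O_P(\delta_n).$$

In (A3), $\hat f$ may depend on the data in any way, $\delta_n$ may decrease arbitrarily slowly, and $f_n$ need not be related to the true variances.

The oracle score $q_i$ stacks the vectors $T_i(f_n,\theta_j)^\top u_{ij}$. Define $G$ from the $q_i$ as $\hat G$ was defined from the $\hat q_i$, and let $U=\mathbf 1^\top G\mathbf 1$. Define $G^0$ and $U^0$ in the same way from $q_i^0=q_i-Eq_i$, so that $G=G^0$ under $H_0$. Put
$$\Gamma=\frac1n\sum_i\operatorname{Cov}(q_i),\qquad \sigma=|\Gamma|,\qquad \tau=\max_i\big|\operatorname{Cov}\{(\varepsilon_{ij})_{j\le p}\}\big|,\qquad r=\frac{p^2}{\sigma^2}.$$
When $\operatorname{tr}\Gamma\asymp p$, the effective dimension $r$ has the order of $(\operatorname{tr}\Gamma)^2/\operatorname{tr}\Gamma^2$, which is at most $pK$. Let $F_n$ be the distribution function of $\sum_la_l(\chi^2_{1,l}-1)$, where the $a_l$ are the eigenvalues of $\Gamma$ and the chi-square variables are independent.

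**(A4)** $0<\tau\le C\sigma$, and $\max_{i\ne k}E(q_i^{0\top}q_k^0)^4=o(n\sigma^4)$.

For fixed $p$, (A4) follows from (A1)–(A3) if $\sigma\ge c$. In any dimension, its second part follows from its first if linear combinations of the $\varepsilon_{ij}$ have bounded kurtosis.

The first part is a nondegeneracy condition, and it admits every correlation matrix $R$ between genes. Suppose, for example, that $\operatorname{Cov}(\varepsilon_{ij},\varepsilon_{ij'})=R_{jj'}V_i$ and $|\Gamma_{jj}|\ge c$. The $\theta_j$ are bounded and the $f_n$ are equicontinuous. The genes therefore fall into boundedly many groups within which $|\Gamma_{jj'}|\ge c|R_{jj'}|/2$. Since $R$ is positive semidefinite, $|R|$ is at most the sum of the norms of its diagonal blocks, and so $\tau\le C\sigma$.

**Proposition 1.** *Assume (A1), (A3) and (A4).*

*(a) If $Y_n=U^0+o_P(\sigma)$, then $\sup_x|P(Y_n\le x)-F_n(x)|\to0$.*

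*(b) If $|M-G^0|=o_P(\sigma)$, then $\pi(M)=1-F_n(\mathbf 1^\top M\mathbf 1-\operatorname{tr}M)+o_P(1)$.*

Results of this kind are known (Xu et al., 2014; Wang and Xu, 2022), and we include a proof only for completeness.

### 3.2 Limiting distribution of the estimated statistic

Let $m_n(\xi)=\min\{1,(1+\xi^2)/n\}$, and define $\rho_n^2=\int m_n^2\,d\nu_s$ and $\eta_n^2=\int m_n\,d\nu_s$. Splitting the integrals at $|\xi|=\sqrt n$ gives
$$\rho_n^{-2}\asymp\begin{cases}n^{s-1/2},&s<5/2,\\ n^2/\log n,&s=5/2,\\ n^2,&s>5/2,\end{cases}\qquad\qquad \eta_n^{-2}\asymp\begin{cases}n^{s-1/2},&s<3/2,\\ n/\log n,&s=3/2,\\ n,&s>3/2.\end{cases}$$
The norm $|M|_*=(|\mathbf 1^\top M\mathbf 1|^2+|M|^2)^{1/2}$ controls both a statistic and its estimated reference distribution.

**Theorem 1.** *Assume (A1)–(A3) and $H_0$. For every $p$ and every dependence between genes,*
$$|\hat G-G|_*=O_P\big(\delta_n\tau+\sqrt{p\rho_n\tau}+p\rho_n\big). \tag{4}$$
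*If also (A4) holds and $r\rho_n^2\to0$, then*
$$\sup_x\big|P(\hat Q-\operatorname{tr}\hat H\le x)-F_n(x)\big|\to0,$$
*and $\pi(\hat G)$ is asymptotically uniform on $(0,1)$.*

Relative to $\sigma$, estimating the curve costs $O_P(\delta_n)$ in every dimension. The restriction on $r$ comes entirely from the gene-wise regressions.

**Corollary 1.** *Assume (A1)–(A4) and $H_0$. Then $\operatorname{tr}\hat H=\operatorname{tr}\Gamma+o_P(p)$, and the following hold.*

*(a) If $r=o\{\min(n,\rho_n^{-2})\}$, then $\pi(\hat H)$ is asymptotically uniform.*

*(b) If $s>3/2$, $r/n\to\infty$, $\operatorname{tr}\Gamma\ge cp$ and $E|y_{ijt}|^5\le C$, then $\pi(\hat H)\to1/2$ in probability.*

For fixed $p$, the trace statement and Theorem 1 recover the approximation of $\hat Q$ by $\sum_la_l\chi^2_{1,l}$. Part (b) shows that the original calibration degenerates for large sets.

### 3.3 Limiting distribution of the cross-fitted statistic

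**Theorem 2.** *Assume (A1), (A3) and $Ey_{ijt}^2\le C$. For every $p$, every dependence between genes, and under both null and alternative,*
$$|\check G-G|_*=O_P\{(\delta_n+\eta_n)(\tau+\Lambda)\}. \tag{5}$$
*If also (A4) holds, then the following are true with no restriction on $p$ or $r$.*

*(a) Under $H_0$, $\sup_x|P(\check U\le x)-F_n(x)|\to0$ and $\pi(\check G)$ is asymptotically uniform.*

*(b) If $\Lambda=O(\sigma)$, then $\pi(\check G)=1-F_n(U)+o_P(1)$.*

The mean of $U$ is $O(\Lambda)$ and its null standard deviation has order $\sigma$, so (b) concerns local alternatives. Against them, the test has the power of an oracle that knows the limiting weights, the nuisance coefficients and $\Gamma$.

### 3.4 Sharpness

**Theorem 3.** *Fix a level $\alpha\in(0,1)$.*

*(a) Let $s>1/2$ and $\liminf p\rho_n^2>0$. There is a null model with independent Gaussian measurements and a nonrandom positive curve $\hat f=f_n$, satisfying (A1)–(A4) with $r=p$, for which*
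$$\liminf P\{\pi(\hat G)\le\alpha\}>\alpha .$$
*If $p\rho_n^2\to\infty$, this probability tends to one. For $s<3/2$, both statements also hold for $\pi(\hat H)$.*

*(b) There is a Gaussian null model with $p=1$ and a curve $\hat f$ such that $\hat f-\frac12\to0$ both uniformly and in $H^{1/2}(\mathbb R)$, while $\pi(\hat H)$, $\pi(\hat G)$ and $\pi(\check G)$ all tend to zero in probability. Conditions (A1), (A2) and (A4) hold with $f_n=\frac12$.*

In (a), the curve is known and equals the true inverse variance at the true mean. The failure is caused only by evaluating it at fitted means. Together with Corollary 1(b), this shows that the orders in the table cannot be increased. Part (b) shows that uniform consistency of the weights is not enough, even in fixed dimension.

## 4 Estimation

### 4.1 Estimating shared variance components

The working covariance may include a random intercept, and the time effects may have an estimated $K\times K$ covariance. Collect such parameters, shared by all genes, in a vector $\vartheta$ of fixed length. In (1), replace $W_i\Phi_i$ by
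$$\Omega_{n_i}\{\vartheta,f(z_{i1}^\top\theta),\dots,f(z_{in_i}^\top\theta)\}\,\Phi_i\,S(\vartheta), \tag{6}$$
where $\Omega_1,\Omega_2,\dots$ and $S$ are fixed, infinitely differentiable matrix functions. The estimated statistics use $\hat\vartheta$, computed from all the data, and the oracle uses a nonrandom $\vartheta_n$.

**Proposition 2.** *If $\vartheta_n$ is bounded and $\hat\vartheta-\vartheta_n=O_P(\delta_n)$, then Theorems 1 and 2 hold for (6).*

### 4.2 Estimating the mean-variance relationship

We now verify (A3) for local linear regression. Let $\hat m_{ijt}=z_{it}^\top\hat\theta_j$, $\hat v_{ijt}=(y_{ijt}-\hat m_{ijt})^2$ and $N=P\sum_in_i$. With $k_a(x)=x^a\exp(-x^2/2)$ and a bandwidth $h\le C$, put
$$\hat S_a(x)=\frac1{Nh}\sum_{i,j,t}k_a\Big(\frac{\hat m_{ijt}-x}h\Big),\qquad \hat V_a(x)=\frac1{Nh}\sum_{i,j,t}k_a\Big(\frac{\hat m_{ijt}-x}h\Big)\hat v_{ijt},$$
where the sums run over all $P$ genes. The reciprocal of the local linear variance estimate is
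$$(\hat S_0\hat S_2-\hat S_1^2)/(\hat S_2\hat V_0-\hat S_1\hat V_1).$$
To guard against small denominators, take $\hat f=\Psi(\hat S_0,\hat S_1,\hat S_2,\hat V_0,\hat V_1)$. Here $\Psi$ is a fixed smooth function that equals this ratio whenever its numerator and denominator exceed a fixed positive threshold.

Define $S_a$, $V_a$ and $f_n$ in the same way from $m_{ijt}=z_{it}^\top\theta_j$ and $v_{ijt}=E(y_{ijt}-m_{ijt})^2$.

**Proposition 3.** *Assume (A1) and (A2). If the $S_a$ and $V_a$ are bounded in $\mathcal H_s$ and $nh^{2s+3}\to\infty$, then (A3) holds with $s_0=s$ and $\delta_n=(nh^{2s+3})^{-1/2}$. For fixed $h$, these conditions hold for every $s>1/2$.*

**Practical considerations.** With a fixed bandwidth, Theorem 1 covers $r=o(n^2)$, and the error in (5) is $O_P\{n^{-1/2}(\tau+\Lambda)\}$ for every $p$. Neither statement requires that a true mean-variance relationship exist. For Theorem 2 one may take $s<1$, which admits $h\asymp n^{-1/5}$. One assignment of folds requires $O(pn^2)$ operations, the same order as forming $\hat H$.

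## 5 Discussion

The two sources of estimation error in the weights behave differently. The shared curve is harmless in any dimension once it is smooth enough for a single gene. The gene-wise regressions can each add a bias of order $\rho_n$, and these biases accumulate while the noise partly cancels. Cross-fitting those regressions alone removes the problem. The pairwise scheme matters, because ordinary two-fold cross-fitting can leave a bias of order $p/n$ (Section S.5).

The results require $n\to\infty$, so they do not replace permutation in very small studies. Sharpness refers to the class of curves in (A3), and a particular smoother may do better. Working covariances estimated between genes, or separately for each gene, are not covered. We have not studied finite-sample performance numerically.

## Supplementary Material

In Sections S.1–S.5, sums over $j$ run over $j\le p$. We write $\|\cdot\|_{L^2}$ for the root mean square of a random variable.

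### S.1 Limiting distribution of the oracle statistic

We prove Proposition 1. Every subsequence has a further subsequence along which the ordered ratios $a_l/\sigma$ converge to limits $\bar a_l$. Along it, $F_n(\sigma\,\cdot)$ converges to the law of
$$\sum_l\bar a_l(\chi^2_{1,l}-1)+N\Big(0,\,2-2\sum_l\bar a_l^2\Big),$$
with independent terms, as in Wang and Xu (2022, Corollary 1). This law is continuous. Hence it suffices to compare characteristic functions, and errors of size $o_P(\sigma)$ can be ignored.

Consider $Y=(n\sigma)^{-1}\sum_{i\ne k}v_i^\top Jv_k$ in three cases, where $g'$ is an independent copy of $g$:

1. $v_i=q_i^0$ and $J=I$;
2. $v_i=g_iq_i^0$ and $J=I$;
3. $v_i=(g_iq_i^0,\,g_i'q_i^0)$ and $J=\operatorname{diag}(I,-I)$.

In each case $|\operatorname{Cov}v_i|\le C\sigma$, $E(v_i^\top Jv_k)^2\le C\sigma^2$ and $E(v_i^\top Jv_k)^4\le\kappa_n\sigma^4$, with $\kappa_n=o(n)$. Replacing either vector by an independent Gaussian one with the same covariance preserves the second moment and at most triples the fourth.

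Replace the $v_i$ by Gaussian vectors one at a time. At each step, the part $Y_i$ of $Y$ that contains $v_i$ is linear in $v_i$. Conditioning on $v_i$ gives $EY_i^2\le C/n$ and $EY_i^4\le C\kappa_n/n^2$, so $E|Y_i|^3\le C\kappa_n^{1/2}n^{-3/2}$. In the Taylor expansion of $E\exp(\mathrm itY)$, the terms up to order two agree. The total change is therefore at most $C|t|^3(\kappa_n/n)^{1/2}\to0$. For Gaussian vectors, the omitted diagonal $(n\sigma)^{-1}\sum_iv_i^\top Jv_i$ has variance $O(1/n)$.

Let $\psi_n$ be the characteristic function of $F_n(\sigma\,\cdot)$. We have shown that $E\exp(\mathrm itY)$ equals $\psi_n(t)+o(1)$ in cases 1 and 2, and $|\psi_n(t)|^2+o(1)$ in case 3. Case 1 proves (a).

Let $\hat\psi$ be the characteristic function of $g^\top G^0g/\sigma$ given the data. Cases 2 and 3 evaluate $E\hat\psi(t)$ and $E|\hat\psi(t)|^2$, and give $E|\hat\psi(t)-\psi_n(t)|^2\to0$. This is the two-copy argument of Hoeffding (1952). Finally, given the data, $g^\top(M-G^0)g$ has mean $\operatorname{tr}M$ and variance at most $2|M-G^0|^2$. This proves (b). ∎

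### S.2 Two inequalities and a reduction

**Lemma 1.** *(a) If the complex vectors $b_1,\dots,b_p$ are jointly independent of subject $k$, then*
$$E\Big|\sum_jb_j^\top\varepsilon_{kj}\Big|^2\le\tau\sum_jE|b_j|^2 .$$

*(b) Let $\mathcal F$ be a $\sigma$-field. Let $\mathcal J$ be an $\mathcal F$-measurable set of subjects whose data, given $\mathcal F$, are independent and have their unconditional laws. Let $a_{ikj}$ be $\mathcal F$-measurable complex matrices that vanish unless $i\ne k$ and $i,k\in\mathcal J$. Suppose $|a_{ikj}|\le\bar a_jw_iw_k'$ for nonrandom, nonnegative unit vectors $w,w'$. Then*
$$\Big\|\sum_{i,k,j}u_{ij}^\top a_{ikj}u_{kj}\Big\|_{L^2}\le C(\tau+\Lambda)\max_j\|\bar a_j\|_{L^2}.$$

*Proof.* Part (a) holds because the operator norm is at most the Frobenius norm.

For (b), normalize so that $\max_j\|\bar a_j\|_{L^2}=1$, and write $u=\varepsilon+\mu$. Let $\Sigma_{i,jj'}=\operatorname{Cov}(\varepsilon_{ij},\varepsilon_{ij'})$. Conditioning on $\mathcal F$ gives
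$$E\Big|\sum_j\varepsilon_{ij}^\top a_{ikj}\varepsilon_{kj}\Big|^2\le\sum_{j,j'}E\big(|a_{ikj}||a_{ikj'}|\big)\,|\Sigma_{i,jj'}|\,|\Sigma_{k,jj'}|\le w_i^2w_k'^2\tau^2 .$$
Terms with different sets $\{i,k\}$ are orthogonal, so the part quadratic in $\varepsilon$ has second moment at most $2\tau^2$.

By (a), applied given $\mathcal F$, the part containing $\mu_{ij}$ and $\varepsilon_{kj}$ has second moment at most
$$\tau\sum_kw_k'^2\sum_j\Big(\sum_iw_i|\mu_{ij}|\Big)^2\le\tau\Lambda .$$
The other mixed part is symmetric. The remaining part is at most $\sum_j\bar a_j\sum_i|\mu_{ij}|^2$ in modulus, so its $L^2$ norm is at most $\Lambda$. ∎

**Lemma 2.** *Let $V_i$ be independent centered vectors of bounded dimension with $E|V_i|^4\le C$. Let $h_i$ be nonrandom smooth vector functions on $\mathbb R^d$ with $|h_i|+|\nabla h_i|\le C$. For each $\epsilon>0$,*
$$E\sup_x\Big\{(1+|x|)^{-\epsilon}\Big|n^{-1/2}\sum_ih_i(x)^\top V_i\Big|\Big\}^4\le C_\epsilon .$$

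*Proof.* By symmetrization we may attach independent random signs to the summands. Call the resulting normalized sum $S(x)$. Choose $k>\max(4,d,d/\epsilon)$. Sobolev's inequality on unit cubes gives
$$\sup_x(1+|x|)^{-\epsilon k}|S(x)|^k\le C\int(1+|x|)^{-\epsilon k}\big(|S(x)|^k+|\nabla S(x)|^k\big)dx .$$
By Khintchine's inequality, the expectation of the right side over the signs is at most $C(n^{-1}\sum_i|V_i|^2)^{k/2}$. Apply Jensen's inequality with exponent $4/k$, and then take expectations over the $V_i$. ∎

**Reduction to nonrandom curves.** Each of $\hat G$, $\check G$ and $G$ contains the curve twice. Using separate curves in the two places gives matrix-valued bilinear forms $\hat{\mathcal G}$, $\check{\mathcal G}$ and $\mathcal G$, with
$$\hat G=\hat{\mathcal G}(\hat f,\hat f),\qquad \check G=\check{\mathcal G}(\hat f,\hat f),\qquad G=\mathcal G(f_n,f_n).$$
For any such form $\mathcal B$, the Cauchy–Schwarz inequality gives, for every outcome,
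$$|\mathcal B(f_1,f_2)|_*\le\|f_1\|_s\|f_2\|_s\,[\mathcal B]_s,\qquad [\mathcal B]_s^2=\iint|\mathcal B(\chi_\xi,\chi_\zeta)|_*^2\,\nu_s(d\xi)\nu_s(d\zeta). \tag{S1}$$
It therefore applies to curves that depend on the data. This is a bilinear version of the classical argument that Sobolev balls are Donsker classes (see Marcus, 1985).

For frequencies $\xi,\zeta$, write
$$A_{ik}(\theta)=T_i(\chi_\xi,\theta)T_k(\chi_\zeta,\theta)^\top,\qquad \lambda=(1+\xi^2+\zeta^2)^{1/2}.$$
By (A1), the derivatives of order $m\ge0$ in $\theta$ of both factors, and of $A_{ik}$, are bounded by $C_m\lambda^m$.

Apply Lemma 1(b) with $w=w'=n^{-1/2}\mathbf 1$ for the sum of the entries, and with coordinate vectors for a single entry. This gives
$$\big\|\,|\mathcal G(\chi_\xi,\chi_\zeta)|_*\big\|_{L^2}\le C(\tau+\Lambda). \tag{S2}$$
Hence $[\mathcal G]_{s_0}=O_P(\tau+\Lambda)$ and $|G|_*=O_P(\tau+\Lambda)$. By bilinearity, (S1) with $s_0$, and (A3),
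$$|\mathcal G(\hat f,\hat f)-G|_*=O_P\{\delta_n(\tau+\Lambda)\}.$$
To prove (4) and (5), it thus suffices to show, respectively,
$$E[\hat{\mathcal G}-\mathcal G]_s\le C\big(\sqrt{p\rho_n\tau}+p\rho_n\big), \tag{S3}$$
$$E[\check{\mathcal G}-\mathcal G]_s\le C\eta_n(\tau+\Lambda). \tag{S4}$$

Fix $0<\epsilon<\min(1,s-1/2)$, and put
$$\ell=\min(1,\lambda/\sqrt n),\qquad \ell_*=\min\{(\lambda/\sqrt n)^2,(\lambda/\sqrt n)^\epsilon\}.$$
Then $n^{-1}\le\ell^2\le\ell_*$. Writing $\|\cdot\|_\nu$ for the norm of $L^2(\nu_s\otimes\nu_s)$, we have
$$\|\ell\|_\nu\le C\eta_n,\qquad \|\ell_*\|_\nu\le C\rho_n,\qquad \eta_n^2\le C\rho_n. \tag{S5}$$
Indeed, $\ell$ and $\ell_*$ are each at most a constant times the sum of their values at $(\xi,0)$ and $(0,\zeta)$. The first bound is then immediate. For the second, the region $1+\xi^2>n$ contributes at most $Cn^{1/2-s}\le C\rho_n^2$ to the squared norm, because $\epsilon<s-1/2$. The third bound is the Cauchy–Schwarz inequality.

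### S.3 Limiting distribution of $\hat Q$

**Proof of Theorem 1.** Under $H_0$ we have $u_{ij}=\varepsilon_{ij}$. Let $\Delta_j=\hat\theta_j-\theta_j$ and $\gamma_j=\hat\alpha_j-\alpha_j$. Each has the form $n^{-1}\sum_lB_le_{lj}$ with bounded nonrandom matrices $B_l$. Therefore
$$D_j=1+\sqrt n|\Delta_j|+\sqrt n|\gamma_j|\quad\text{satisfies}\quad ED_j^4\le C .$$
We evaluate all forms at $(\chi_\xi,\chi_\zeta)$. Steps 1–3 treat the sum of the entries, and Step 4 treats the Frobenius norm.

*Step 1: the residuals.* Define
$$\Theta_j(x)=\frac1n\sum_{i\ne k}\varepsilon_{ij}^\top A_{ik}(\theta_j+x/\lambda)\varepsilon_{kj},$$
so that $\mathbf 1^\top\mathcal G\mathbf 1=\sum_j\Theta_j(0)$. By (2), the sum over all pairs, including $i=k$, is unchanged when $\varepsilon_{ij}$ is replaced by $\varepsilon_{ij}-X_i\gamma_j$. Hence
$$\mathbf 1^\top\hat{\mathcal G}\mathbf 1=\sum_j\{\Theta_j(\lambda\Delta_j)+R_j'\},$$
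where, with $A_{ii}$ evaluated at $\hat\theta_j$,
$$R_j'=\frac1n\sum_i\big\{\varepsilon_{ij}^\top(A_{ii}+A_{ii}^\top)X_i\gamma_j-\gamma_j^\top X_i^\top A_{ii}X_i\gamma_j\big\}.$$
Apply Lemma 2 to $n^{-1/2}\sum_i\varepsilon_{ij}^\top(A_{ii}+A_{ii}^\top)(\theta_j+x/\lambda)X_i$. It provides a variable $M_j'$, with second moment bounded uniformly in $j,\xi,\zeta$, such that
$$|R_j'|\le Cn^{-1}\{M_j'(1+\lambda|\Delta_j|)^\epsilon D_j+D_j^2\}\le C(1+M_j')D_j^2\ell_* .$$

*Step 2: expansion at low frequencies.* The function $\Theta_j$ is an inner product of two normalized sums, minus a diagonal term. The diagonal term and its first two derivatives are bounded by $Cn^{-1}\sum_i|\varepsilon_{ij}|^2$. Apply Lemma 2, with $\epsilon/2$, to the two sums and their derivatives. It shows that
$$M_j=\sup_x(1+|x|)^{-\epsilon}\big(|\Theta_j(x)|+|\nabla\Theta_j(x)|+|\nabla^2\Theta_j(x)|\big)$$
has second moment bounded uniformly in $j,\xi,\zeta$. Put
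$$R_j=\Theta_j(\lambda\Delta_j)-\Theta_j(0)-1\{\lambda\le\sqrt n\}\,\lambda\nabla\Theta_j(0)^\top\Delta_j .$$

We have $|\Theta_j(x)-\Theta_j(0)-\nabla\Theta_j(0)^\top x|\le CM_j|x|^2$. This follows from Taylor's formula if $|x|\le1$, and by bounding each term separately if $|x|>1$. Use this bound when $\lambda\le\sqrt n$. When $\lambda>\sqrt n$, use $|\Theta_j(x)-\Theta_j(0)|\le2M_j(1+|x|)^\epsilon$. In both cases $|R_j|\le CM_jD_j^2\ell_*$.

Since $D_j$ does not depend on the frequencies, the Cauchy–Schwarz inequality and (S5) give
$$E\Big\|\sum_j(R_j+R_j')\Big\|_\nu\le Cp\rho_n. \tag{S6}$$

*Step 3: the linear term.* For $\lambda\le\sqrt n$,
$$L=\sum_j\lambda\nabla\Theta_j(0)^\top\Delta_j=\frac{\lambda}{n^2}\sum_{i\ne k}\sum_l\sum_j\varepsilon_{ij}^\top B_{iklj}(e_{lj})\,\varepsilon_{kj},$$
where the $B_{iklj}$ are nonrandom linear maps into matrices, with bounded norms. Set $L=0$ for $\lambda>\sqrt n$.

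Suppose first that $i,k,l$ are distinct. By Lemma 1(b), applied given subject $l$, the sum over $j$ has $L^2$ norm at most $C\tau$. Such sums are orthogonal unless their sets $\{i,k,l\}$ coincide. Together they contribute at most $C\lambda n^{-2}n^{3/2}\tau=C\ell\tau$ in $L^2$.

If $l=i$, the summand is $v_{ikj}^\top\varepsilon_{kj}$, where $v_{ikj}$ is quadratic in $e_{ij}$. Split $v_{ikj}$ into its mean and its centered part. By Lemma 1(a) and independence over $k$, the means contribute a second moment of at most
$$\frac{\lambda^2}{n^4}\sum_k\tau\sum_j\Big|\sum_{i\ne k}Ev_{ikj}\Big|^2\le C\ell^2p\tau .$$
For fixed $j$, the centered parts have bounded second moments and are orthogonal across different sets $\{i,k\}$. They contribute at most $C\lambda/n\le C\ell^2$ in $L^2$ for each gene. The case $l=k$ is symmetric. Thus
$$\|L\|_{L^2}\le C\big(\ell\tau+\ell\sqrt{p\tau}+p\ell^2\big). \tag{S7}$$

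*Step 4: the entries.* For $i\ne k$,
$$n\hat{\mathcal G}_{ik}=\sum_j(\varepsilon_{ij}-X_i\gamma_j)^\top A_{ik}(\theta_j+\Delta_j)(\varepsilon_{kj}-X_k\gamma_j).$$
Let $\Delta_j'$ and $\gamma_j'$ be $\Delta_j$ and $\gamma_j$ with the terms $l=i,k$ deleted. Put $\bar e_{ij}=1+|e_{ij}|+|\gamma_j|$. Each deletion has size at most $C(\bar e_{ij}+\bar e_{kj})/n$. Since $\min(1,\lambda/n)\le\ell^2$, substituting the primed quantities changes the $j$th summand by at most
$$C\ell^2\,\bar e_{ij}\bar e_{kj}(\bar e_{ij}+\bar e_{kj}).$$
The root mean square of this bound over pairs $(i,k)$ is at most $C\ell^2(n^{-1}\sum_i\bar e_{ij}^4)^{3/4}$. Summing over genes, the substitution contributes at most $Cp\rho_n$ to the left side of (S3).

The primed quantities are independent of subjects $i$ and $k$. After the substitution, the difference from $n\mathcal G_{ik}$ has four terms:

- The term $\sum_j\varepsilon_{ij}^\top\{A_{ik}(\theta_j+\Delta_j')-A_{ik}(\theta_j)\}\varepsilon_{kj}$ has $L^2$ norm at most $C\ell\tau$, by Lemma 1(b).
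- The two terms linear in $\gamma_j'$ have $L^2$ norm at most $C\sqrt{p\tau/n}$, by Lemma 1(a).
- The term quadratic in $\gamma_j'$ has $L^2$ norm at most $Cp/n$.

So the Frobenius norm of the remaining matrix also satisfies the bound in (S7).

Integrate these bounds over the frequencies, add (S6), and use (S5) and $\tau\le Cp$. This gives (S3), and hence (4). Under (A4), the bound in (4) divided by $\sigma$ is
$$O\{\delta_n+(r\rho_n^2)^{1/4}+(r\rho_n^2)^{1/2}\}.$$
Proposition 1 completes the proof. ∎

**Proof of Corollary 1.** The representation defining $\mathcal H_s$ gives $\|f\|_\infty\le C\|f\|_{s_0}$ and $|f_n(x)-f_n(x')|\le C\min(1,|x-x'|^\epsilon)$. Therefore the $j$th block of $\hat q_i-q_i$ has norm at most
$$C\{\|\hat f-f_n\|_\infty+\min(1,|\Delta_j|^\epsilon)\}|\varepsilon_{ij}|+C\|\hat f\|_\infty|\gamma_j| .$$
It follows that $n^{-1}\sum_i|\hat q_i-q_i|^2=o_P(p)$. By (A2), $n^{-1}\sum_i|q_i|^2=\operatorname{tr}\Gamma+O_P(p/\sqrt n)$. This proves the trace statement. Moreover,
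$$\hat H_{ii}\le C\|\hat f\|_\infty^2\,n^{-1}\sum_j(|\varepsilon_{ij}|^2+|\gamma_j|^2),\qquad\text{so}\qquad |\hat H-\hat G|=O_P(p/\sqrt n). \tag{S8}$$
If $r=o(n)$, this is $o_P(\sigma)$. Part (a) then follows from Theorem 1 and Proposition 1.

For (b), write
$$\pi(\hat H)=P_g\Big\{\sum_i\hat H_{ii}(g_i^2-1)\ge\hat U-g^\top\hat Gg\Big\}.$$
With probability tending to one, $\sum_i\hat H_{ii}^2\ge(\operatorname{tr}\hat H)^2/n\ge cp^2/n$. Fifth moments and (S8) give $\max_i\hat H_{ii}=O_P(pn^{-3/5})$. By Lyapunov's theorem, the standardized left side is asymptotically normal given the data. Since $s>3/2$ and $r/n\to\infty$, (4) gives $|\hat G|_*=O_P(\sigma+p\rho_n)=o_P(p/\sqrt n)$. The right side is therefore negligible, and $\pi(\hat H)\to1/2$. ∎

### S.4 Limiting distribution of $\check U$

We prove Theorem 2. By the triangle inequality, it is enough to establish (S4) for one assignment of folds. Chebyshev's inequality and (A1) give $P(\mathcal E^c)\le C/n$. The assignment is independent of the data, so by (S2) the event $\mathcal E^c$ contributes at most $Cn^{-1/2}(\tau+\Lambda)$. In Steps 1–3, all quantities are multiplied by the indicator of $\mathcal E$.

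*Step 1: two small quantities.* For any fold $c'$,
$$\hat\theta_j^{c'}-\theta_j=\Big(\sum_{i\in I_{c'}}Z_i^\top Z_i\Big)^{-1}\sum_i1\{i\in I_{c'}\}Z_i^\top(y_{ij}-Z_i\theta_j).$$
The last sum has independent terms with bounded second moments, and its mean is zero by the definition of $\theta_j$. Hence
$$\omega_j=\min\big(1,\lambda|\hat\theta_j^{c'}-\theta_j|\big)\quad\text{satisfies}\quad\|\omega_j\|_{L^2}\le C\ell .$$
Next let $\omega_j'=|n^{-1}\sum_{i\in I_a}X_i^\top T_i(\chi_\xi,\hat\theta_j^{c'})|$. By (2),
$$\omega_j'\le C\omega_j+\Big|\frac1n\sum_i\big(1\{i\in I_a\}-\tfrac15\big)X_i^\top T_i(\chi_\xi,\theta_j)\Big| ,$$
and so $\|\omega_j'\|_{L^2}\le C\ell$.

*Step 2: the sum of the entries.* Fix one of the 25 pairs $(a,b)$. Let $\mathcal F$ be generated by the assignment and the data in fold $c'$, and let $\mathcal J$ be the complement of that fold. We have
$$\gamma_j^{a'}=\hat\alpha_j^{a'}-\alpha_j=\frac1n\sum_{l\in I_{a'}}B_lu_{lj},$$
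where the $B_l$ are bounded and depend only on the assignment. The same holds for $b'$. Write $\hat A_{ik}=A_{ik}(\hat\theta_j^{c'})$. For distinct $i\in I_a$ and $k\in I_b$, the quantity $n(\check{\mathcal G}-\mathcal G)_{ik}$ is the sum over $j$ of
$$u_{ij}^\top\{\hat A_{ik}-A_{ik}(\theta_j)\}u_{kj}-\gamma_j^{a'\top}X_i^\top\hat A_{ik}u_{kj}-u_{ij}^\top\hat A_{ik}X_k\gamma_j^{b'}+\gamma_j^{a'\top}X_i^\top\hat A_{ik}X_k\gamma_j^{b'}. \tag{S9}$$
By the choice of folds, each term is bilinear in distinct subjects of $\mathcal J$, with $\mathcal F$-measurable coefficients.

Sum over $(i,k)$, divide by $n$, and apply Lemma 1(b) with $w=w'=n^{-1/2}\mathbf 1$. For the first term, take $\bar a_j=C\omega_j$. In the second, the coefficient of the pair $(l,k)$ is
$$-n^{-2}B_l^\top\Big\{\sum_{i\in I_a\setminus\{k\}}X_i^\top T_i(\chi_\xi,\hat\theta_j^{c'})\Big\}T_k(\chi_\zeta,\hat\theta_j^{c'})^\top,$$
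so we may take $\bar a_j=C(\omega_j'+1/n)$. The third term is symmetric. In the fourth, summing first over $i$ gives the same $\bar a_j$ as in the second. Each term therefore has $L^2$ norm at most $C\ell(\tau+\Lambda)$.

*Step 3: single entries.* Fix $(i,k)$ and multiply (S9) by $1\{i\in I_a,k\in I_b\}$. In Lemma 1(b), use a coordinate vector for each factor $u_{ij}$ or $u_{kj}$, and $n^{-1/2}\mathbf 1$ for each factor $\gamma_j$. For the four terms we may take $\bar a_j=C\omega_j$, $Cn^{-1/2}$, $Cn^{-1/2}$ and $C/n$. Thus
$$\|n(\check{\mathcal G}-\mathcal G)_{ik}\|_{L^2}\le C\ell(\tau+\Lambda),$$
and the Frobenius norm of $\check{\mathcal G}-\mathcal G$ satisfies the same bound. With Step 2 and (S5), this proves (S4), and hence (5).

*Step 4: the p-value.* Let $\Lambda_i=\sum_j|\mu_{ij}|^2$. Lemma 1(a) gives
$$E|G-G^0|^2\le\frac C{n^2}\sum_{i,k}(\tau\Lambda_i+\Lambda_i\Lambda_k)=C\Big(\frac{\tau\Lambda}n+\frac{\Lambda^2}{n^2}\Big).$$
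If (A4) holds and $\Lambda=O(\sigma)$, then $|\check G-G^0|=o_P(\sigma)$ and $\check U=U+o_P(\sigma)$. Parts (a) and (b) follow from Proposition 1 and the continuity of all subsequential limits of $F_n(\sigma\,\cdot)$. ∎

### S.5 The counterexamples

**Proof of Theorem 3(a).** Take $n_i=2$, $\Pi_i=I$, $X_i=(1,1)^\top$, $\Phi_i=(-1,1)^\top$ and $Z_i=(X_i,\Phi_i)$. Let
$$y_{ij}=v_{ij}'(1,1)^\top+v_{ij}(-1,1)^\top,$$
with all $v_{ij},v_{ij}'$ independent $N(0,1)$. The measurements are then independent $N(0,2)$. Set
$$f_n=\frac{1+\varphi}2,\qquad \varphi(x)=\frac1{\rho_n}\int_{|\xi|\le\sqrt n}\frac{\xi^2}n(1-\cos\xi x)\,\nu_s(d\xi).$$
The constant part of $\varphi$ is at most $\eta_n^2/\rho_n\le C$, and the rest has norm at most one in $\mathcal H_s$. So (A3) holds. Also $0\le\varphi(x)\le\rho_nnx^2/2$, and $f_n(0)=1/2$.

Let $N_j=n^{-1/2}\sum_iv_{ij}$ and $N_j'=n^{-1/2}\sum_iv_{ij}'$. The fitted means of gene $j$ are $(N_j'\pm N_j)/\sqrt n$. By (1), $T_i$ equals $\Phi_i$ times the average of the two weights. The oracle score is therefore $v_{ij}$, and the estimated score is $(1+h_j)v_{ij}$, where
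$$h_j=\frac12\sum_\pm\varphi\Big(\frac{N_j'\pm N_j}{\sqrt n}\Big),\qquad 0\le h_j\le\frac{\rho_n}2(N_j^2+N_j'^2).$$
In particular $\Gamma=I_p$, $r=p$, and (A4) holds.

Put $U_j=n^{-1}\sum_{i\ne k}v_{ij}v_{kj}$. Then $\hat U-U=\sum_j(2h_j+h_j^2)U_j$ and
$$E(U_j\mid N_j,N_j')=(1-1/n)(N_j^2-1).$$
The identity $E[(N_j^2-1)\cos\{t(N_j'\pm N_j)\}]=-t^2\exp(-t^2)$ gives
$$E\{h_j(N_j^2-1)\}=\frac1{\rho_n}\int_{|\xi|\le\sqrt n}\frac{\xi^4}{n^2}\exp(-\xi^2/n)\,\nu_s(d\xi)\asymp\rho_n$$
in all three ranges of $s$. The term $h_j^2$ contributes $O(\rho_n^2)$. Hence $b_n=E\hat U\asymp p\rho_n$, and $b_n\ge c\sqrt p$ for large $n$.

By independence of the genes, $\hat U-U$ and each $n(\hat G-G)_{ik}$ have variance $O(p\rho_n^2)$. By exchangeability of the subjects, the latter has mean $b_n/(n-1)$ for $i\ne k$. Therefore
$$\hat U=U+b_n+o_P(\sqrt p),\qquad |\hat G-G|=o_P(b_n).$$

Pass to a subsequence along which $b_n/\sqrt{2p}\to b\in[c,\infty]$. If $b<\infty$, Proposition 1 and the normal limit of $\chi^2_p$ show that the rejection probability tends to $P\{N(b,1)>z_{1-\alpha}\}$, where $z_{1-\alpha}$ is the standard normal quantile. This is at least $P\{N(c,1)>z_{1-\alpha}\}>\alpha$. If $b=\infty$, then $\hat U/|\hat G|\to\infty$, and Chebyshev's inequality gives $\pi(\hat G)\to0$.

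If $s<3/2$, then $p/\sqrt n=o(b_n)$. By (S8), the same argument applies to $\hat H$. ∎

*Ordinary cross-fitting.* In the same design, let $v'_{ij}=v_{ij}$, and fix a smooth curve $f$ with bounded derivative and $f'(0)\ne0$. Split the subjects into two equal halves, and compute the weights of each half from the other. Terms within a half have mean zero. With $\bar v\sim N(0,2/n)$, the terms across halves have total mean
$$\frac{pn}2\,[E\{\bar vf(2\bar v)\}]^2=\frac{8p}n\{Ef'(2\bar v)\}^2 .$$
This dominates $\sqrt p$ when $p/n^2\to\infty$.

**Proof of Theorem 3(b).** Use the measurements and the $\Phi_i$ of part (a), with $p=1$ and one assignment of folds. Let $\Pi_i$ subtract the subject's average, omit $X_i$, and take $Z_i=(1+i/n)(1,1)^\top$. On $\mathcal E$, subject $i$ has six fitted means, one from $\hat\theta$ and one from each $\hat\theta^a$. These $6n$ points are almost surely distinct.

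There are smooth functions with values in $[0,1]$, equal to one at the origin, whose support and $H^{1/2}$ norm are both arbitrarily small. Indeed, contracting a fixed bump does not increase its $H^{1/2}$ norm, and contractions at widely separated scales are nearly orthogonal. An average of $M$ of them has squared norm $O(1/M)$.

Place such functions, with disjoint supports and norms at most $1/n$, at the $6n$ points. Multiply those belonging to subject $i$ by $\frac12n^{-1/4}\operatorname{sign}(v_{i1})$, and add them all to the constant $\frac12$. The resulting $\hat f$ is within $O(n^{-1/4})$ of $\frac12$ in both norms. Outside $\mathcal E$, set $\hat f=\frac12$.

On $\mathcal E$, all three tests give subject $i$ the score $v_{i1}+n^{-1/4}|v_{i1}|$. The sum of the off-diagonal entries is thus $\sqrt n\,\{(E|v_{11}|)^2+o_P(1)\}$, while the Frobenius norms are $O_P(1)$. By Chebyshev's inequality, all three p-values tend to zero. ∎

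### S.6 Proofs for Section 4

We use the Moser composition estimate (Taylor, 2011, Chapter 13, Section 10). Together with the fact that $H^s$ is an algebra for $s>1/2$, it gives the following. For smooth $\psi$, the map $(f_1,\dots,f_m)\mapsto\psi(f_1,\dots,f_m)$ is bounded and Lipschitz from each ball of real functions in $\mathcal H_s^m$ into $\mathcal H_s$. The constants are at most a multiple of a $C^k$ norm of $\psi$ on a compact set, where $k$ depends only on $s$.

**Proof of Proposition 2.** Let $m$ be a fixed upper bound for the $n_i$. Each entry of (6) is a linear combination, with bounded nonrandom coefficients, of finitely many functions
$$\mathbf f(x_1,\dots,x_m)=\psi\{\vartheta,f(x_1),\dots,f(x_m)\}$$
evaluated at $x_t=z_{it}^\top\theta$, with unused coordinates set to zero. We may work on an event where $\|\hat f\|_s+|\hat\vartheta|$ is bounded, and so take $\psi$ to be compactly supported.

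Fourier inversion expresses $\mathbf f$ as the integral of $\exp(\mathrm iv_0^\top\vartheta)\prod_t\exp\{\mathrm iv_tf(x_t)\}$ against a rapidly decreasing function of $v$. By the composition estimate, the norms and Lipschitz constants of the factors grow polynomially in $v$. Hence the functions $\mathbf f$ satisfy (A3) in the spaces built from $\nu_s^{\otimes m}$ and $\nu_{s_0}^{\otimes m}$.

The matrices $T_i$ are linear in this finite collection of functions and satisfy (2). With $\xi,\zeta\in\mathbb R^m$ and $\lambda^2=1+|\xi|^2+|\zeta|^2$, the derivative bounds of Section S.2 still hold. So does (S5), because $\ell$ and $\ell_*$ are at most a constant times the sum of their one-coordinate versions. The proofs of Theorems 1 and 2 use nothing else about the weights. ∎

**Proof of Proposition 3.** Define
$$\hat\phi(\xi)=\frac1N\sum\hat v_{ijt}\,\chi_\xi(\hat m_{ijt}),\qquad \tilde\phi(\xi)=\frac1N\sum(y_{ijt}-m_{ijt})^2\chi_\xi(m_{ijt}),$$
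and let $\phi=E\tilde\phi$. Independence of the subjects and (A2) give $E|\tilde\phi(\xi)-\phi(\xi)|^2\le C/n$. Also $|\hat\phi(\xi)-\tilde\phi(\xi)|\le(1+|\xi|)R$, where
$$R=\frac1N\sum\big\{|\hat v_{ijt}-(y_{ijt}-m_{ijt})^2|+(y_{ijt}-m_{ijt})^2|\hat m_{ijt}-m_{ijt}|\big\}$$
satisfies $ER\le Cn^{-1/2}$ by the Cauchy–Schwarz inequality.

Let $k_a^\dagger$ be the Fourier transform of $k_a$, which decreases rapidly. By Plancherel's identity,
$$\|\hat V_a-V_a\|_s^2\le C\int(1+\xi^2)^s|k_a^\dagger(h\xi)|^2\,|\hat\phi(\xi)-\phi(\xi)|^2d\xi=O_P(n^{-1}h^{-2s-3}).$$
The same argument, with the squared residuals replaced by one, applies to $\hat S_a$. The composition estimate for $\Psi$ now gives (A3). Finally, $|\phi|\le C$ gives $\|V_a\|_s\le Ch^{-s-1/2}$, and likewise for $S_a$. These norms are bounded when $h$ is fixed. ∎
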